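\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sc}{{\mathcal S^{\rm c}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\T}{{\rm T}}
\newcommand{\ora}{{\rm ora}}
\newcommand{\hQ}{\widehat Q_h}
\newcommand{\hb}{\widehat\beta}
\newcommand{\nS}[1]{\|#1\|_{\Sigma}}

\title{Reweighted Quantile Regression in High Dimensions:\\
A Short Proof of the Oracle Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

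\begin{document}
\maketitle

\begin{abstract}
Concave penalties remove the shrinkage bias of $\ell_1$-penalized quantile
regression when the signal is strong enough. Tan, Wang and Zhou proved that
iterative $\ell_1$-reweighting of a convolution-smoothed quantile loss attains
the oracle rate, and eventually the oracle estimator itself, once the nonzero
coefficients are at least of order $\sqrt{\log(p)/n}$. We give a short proof of
both theorems. It rests on one inequality for Lipschitz empirical processes that
holds on the whole parameter space, and on one deterministic recursion. The only
concentration result used is Bernstein's inequality for a scalar sum. The
argument also needs fewer assumptions. The oracle rate holds with no lower bound
on the bandwidth, hence also for the unsmoothed check loss, and the strong oracle
property holds with no condition of irrepresentable type.
\end{abstract}

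\section{Introduction}

Quantile regression \citep{KB78} tolerates heavy-tailed errors and lets the
effect of a covariate vary across the distribution of the response. With $n$
observations, $p$ covariates and $s$ nonzero coefficients, its
$\ell_1$-penalized version converges at the rate $\sqrt{s\log(p)/n}$
\citep{BC11}. An oracle who knew the support would achieve $\sqrt{s/n}$. Folded
concave penalties \citep{FL01,CHZ10} are designed to close this gap, and in
practice they are fitted by solving a sequence of weighted $\ell_1$ problems
\citep{ZL08,TZ10,FLSZ18}.

For the quantile loss, \citet{WWL12} found the oracle estimator among the local
minimizers of the concave program. \citet{FXZ14} showed that reweighting reaches
it if the smallest signal is at least of order $\sqrt{s\log(p)/n}$.
\citet{TWZ22}, henceforth TWZ, removed the factor $\sqrt s$ from this beta-min
condition, working with the smoothed loss of \citet{FGH21}. Their main results
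are the oracle rate (their Theorem~4.3) and the strong oracle property (their
Theorem~4.5).

The proofs in TWZ are long. They confine the iterates to $\ell_1$-cones and
establish two forms of local restricted strong convexity, using Talagrand's
concentration inequality for both and the Sudakov--Fernique comparison for the
second. To control the oracle estimator they import a Bahadur representation
from \citet{HPTZ23} and an empirical process bound from \citet{S12}. The same
scheme of cones and empirical curvature is used for the Huber loss by
\citet{PSZ21} and for composite quantiles by \citet{MZ22}, and the curvature
argument remains in use \citep{AMO26}. We know of no substantially shorter
treatment.

In this paper we deduce both theorems from a single growth inequality for the
empirical loss. For the oracle rate, this inequality is allowed an additive
error as large as the square of that rate. The curvature can then be taken from
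the \emph{population} loss, and the stochastic part uses only that the loss is
Lipschitz. No cone, empirical Hessian or score vector appears. For the strong
oracle property we need the growth inequality at the oracle estimator, with no
error. The curvature comes from the same Lipschitz bound. The score and the
coordinatewise error of the oracle are both read off from one linearization of
the gradient along $p$ fixed directions.

The ingredients have precedents. Counting badly estimated coordinates comes from
the analysis of multi-stage convex relaxation \citep{TZ10,TZ13,FLSZ18} and is
also used by TWZ. Combining population curvature with contraction and a
convexity argument is standard for $\ell_1$-penalized Lipschitz losses
\citep{vdG08,BC11,ACL19}. We borrow the subtraction of a quadratic inside the
supremum from offset Rademacher complexity \citep{LRS15}, and the comparison of
tails through positive parts from \citet{P03}. Our contraction step is a special
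case of the argument of \citet[Theorem~4.12]{LT91}, with an additive offset as
in \citet{MZ03}. In the proof of the strong oracle property, the truncation
adapts those of \citet{L17} and TWZ, and the fixed directions are those of the
decorrelated score \citep{NL17}. Our contribution is to combine these devices,
chiefly in Lemma~\ref{lem:lip}, so that the heavier tools are not needed.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states
the results and checks that they contain the two theorems of TWZ, and
Section~\ref{sec:disc} comments on their scope. All proofs are in
Appendices~\ref{app:main} and~\ref{app:aux}.

\medskip
\noindent\textbf{Notation:}
For $\cS\subseteq\{1,\dots,p\}$, $\RR^{\cS}$ is the subspace of vectors in
$\RR^p$ supported on $\cS$, and $u_{\cS}$ is the subvector of $u$ indexed by
$\cS$. The standard basis is $e_1,\dots,e_p$. We write
$\|u\|_{\Sigma}=(u^\T\Sigma u)^{1/2}$ and $z_+=\max(z,0)$. The sample average is
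$\EE_n$, and $\|Y\|_{L^m}=(\EE|Y|^m)^{1/m}$. Constants $C,C_1,c_1,\dots$, and
those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters
named in the assumptions. They never depend on $(n,p,s,h,\lambda,t,\ell)$, nor
on the largest eigenvalue of the design.

\section{Smoothed quantile regression with iterative reweighting}
\label{sec:method}

\subsection{Model and loss}

Fix $\tau\in(0,1)$. We observe $n$ independent copies of
$(y,x)\in\RR\times\RR^p$, $p\ge2$, where
\[
y=x^\T\beta^*+\varepsilon,\qquad \PP(\varepsilon\le0\mid x)=\tau .
\]
The support $\cS$ of $\beta^*$ has size $s\ge1$. The matrix $\Sigma=\EE(xx^\T)$
has smallest eigenvalue $\gamma_p>0$ and largest diagonal entry $\sigma_x^2$.

Let $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, and let $V$ be a random variable
with a symmetric density $K$, the kernel. For a bandwidth $h\ge0$, put
\[
L_h(u)=\EE\rho_\tau(u+hV),\qquad
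\hQ(\beta)=\EE_nL_h(y-x^\T\beta),\qquad
\psi_h(u)=\PP(hV<u)-\tau .
\]
The loss $L_h$ is convex and $1$-Lipschitz, $L_0=\rho_\tau$, and
\begin{equation}\label{eq:int}
L_h(\varepsilon-u)-L_h(\varepsilon)=\int_0^u\psi_h(z-\varepsilon)\,{\rm d}z .
\end{equation}
If $h>0$, then $\psi_h$ is a primitive of $K_h=h^{-1}K(\cdot/h)$, and
$\nabla\hQ(\beta^*+\Delta)=\EE_n\{\psi_h(x^\T\Delta-\varepsilon)x\}$.

\subsection{The multi-step estimator}

Given a penalty level $\lambda>0$ and the derivative $q'$ of a penalty function,
set $\hb^{(0)}=0$ and choose any
\begin{equation}\label{eq:alg}
\hb^{(\ell)}\in\mathop{\rm argmin}_{\beta\in\RR^p}
\Bigl\{\hQ(\beta)+\sum_{j=1}^p
\lambda q'\bigl(|\hb_j^{(\ell-1)}|/\lambda\bigr)|\beta_j|\Bigr\},
\qquad \ell=1,2,\dots
\end{equation}
The proofs show that these minimizers exist on the events considered. The next
two conditions are assumed throughout.

\begin{enumerate}
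\item[(A1)] The function $q':[0,\infty)\to[0,1]$ is non-increasing. For some
$\alpha_1>\alpha_0>0$, $a:=q'(\alpha_0)>0$ and $q'(\alpha_1)=0$.
\item[(A2)] (Beta-min)
$\min_{j\in\cS}|\beta_j^*|\ge(\alpha_0+\alpha_1)\lambda$.
\end{enumerate}
The SCAD, minimax concave and capped-$\ell_1$ penalties all satisfy (A1).

\section{Statistical theory}\label{sec:theory}

We begin with a deterministic statement about the iterates relative to a center
$\theta\in\RR^{\cS}$. We then take $\theta=\beta^*$ in Section~\ref{sec:rate},
and the oracle estimator in Section~\ref{sec:strong}.

\subsection{A growth condition}

\begin{definition}
Let $\kappa,R>0$ and $r\ge0$. We say that $\hQ$ has
\emph{$(\kappa,r,R)$-growth at} $\theta\in\RR^{\cS}$ if
\begin{equation}\label{eq:growth}
\hQ(\theta+\Delta)-\hQ(\theta)\ge
\kappa\bigl(\nS{\Delta}^2-r^2\bigr)-\frac{a\lambda}{2}\|\Delta_{\Sc}\|_1
\quad\text{whenever }\nS{\Delta}\le R .
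\end{equation}
\end{definition}

This resembles restricted strong convexity with a tolerance \citep{NRWY12}, but
it involves only values of the loss and is required in every direction.

\begin{proposition}\label{prop:det}
Let $\delta\in(0,1)$, and suppose that $\hQ$ has $(\kappa,r,R)$-growth at
$\theta\in\RR^{\cS}$. Put
\[
r_\ell=\delta^{\ell-1}\kappa^{-1}(s/\gamma_p)^{1/2}\lambda+\frac{r}{1-\delta},
\]
and assume that
\begin{equation}\label{eq:center}
R>r_1,\qquad
\|\theta-\beta^*\|_\infty\le\{\alpha_0-(\delta\kappa\gamma_p)^{-1}\}\lambda .
\end{equation}
Then, for every $\ell\ge1$,
\begin{equation}\label{eq:det}
\nS{\hb^{(\ell)}-\theta}\le r_\ell,\qquad
\|\hb^{(\ell)}_{\Sc}\|_1\le 2\kappa r_\ell^2/(a\lambda).
\end{equation}
If $r=0$, then $\hb^{(\ell)}=\theta$ for every $\ell\ge2$ with
$\delta^{\ell-1}s^{1/2}\le1$.
\end{proposition}

\subsection{Oracle rate of convergence}\label{sec:rate}

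We use the following conditions on the noise, the kernel and the design.

\begin{enumerate}
\item[(B1)] Almost surely, the conditional density $f_{\varepsilon|x}$ is
$l_0$-Lipschitz and $f_{\varepsilon|x}(0)\ge f_l>0$.
\item[(B2)] $\kappa_2:=\int u^2K(u)\,{\rm d}u<\infty$.
\item[(B3)] (Sub-exponential design)
$\EE|x^\T v|^k\le k!\,\upsilon^k\nS{v}^k$ for all $v\in\RR^p$ and all integers
$k\ge2$.
\end{enumerate}
TWZ assume $\PP(|x^\T v|\ge\upsilon_0\nS{v}t)\le c_0e^{-t}$ with $c_0\ge1$.
Integrating this tail gives (B3) with $\upsilon=c_0\upsilon_0$.

\begin{proposition}\label{prop:growth}
Assume (B1)--(B3), $n\ge2s+4\log(4p)$, and $\lambda\ge C_1\sqrt{\log(p)/n}$ for
a large enough $C_1$. Let $h\ge0$ and $0\le t\le\log(4p)$. With probability at
least $1-e^{-t}$, $\hQ$ has $(\kappa,r,R)$-growth at $\beta^*$, where
\[
\kappa=\frac{f_l}{4},\qquad
r=\frac{C}{f_l}\Bigl(\sqrt{\frac{s+t}{n}}+h^2\Bigr),\qquad
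R=\frac{f_l}{12\,l_0\upsilon^3}.
\]
Neither $C$ nor $C_1$ depends on $f_l$.
\end{proposition}

The two propositions together give the first main result.

\begin{theorem}[Oracle rate]\label{thm:rate}
Assume (A1), (A2) and (B1)--(B3). Let $\delta\in(0,1)$ satisfy
$\delta\alpha_0f_l\gamma_p\ge4$, and fix $A>0$. There are constants
$C_1,C_2,c_1>0$, of which only $c_1$ depends on $f_l$, with the following
property. If
\[
\lambda\ge C_1\sqrt{\log(p)/n},\qquad s^{1/2}\lambda\le c_1,\qquad
h^2\le As^{1/2}\lambda,
\]
then for each $t\ge0$, with probability at least $1-\max(p^{-1},e^{-t})$,
\begin{equation}\label{eq:rate}
\|\hb^{(\ell)}-\beta^*\|_2+s^{-1/2}\|\hb^{(\ell)}-\beta^*\|_1
\le\frac{C_2}{f_l}\Bigl(\delta^{\ell-1}s^{1/2}\lambda
+\sqrt{\frac{s+t}{n}}+h^2\Bigr)\quad\text{for all }\ell\ge1 .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with Theorem~4.3 of TWZ]
Let $\kappa_l=\inf_{|u|\le1}K(u)$, which is at most $1/2$ because $K$ is a
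density. TWZ assume that
$\delta=\sqrt{4+a^2}/(\alpha_0\kappa_lf_l\gamma_p)$ is less than one, and this
$\delta$ satisfies our hypothesis. They take
$\lambda\asymp\sigma_x\sqrt{\tau(1-\tau)\log(p)/n}$ with $\tau$ fixed,
$n\gtrsim s\log p$ and $h^2\lesssim s^{1/2}\lambda$. As in their proofs, the
constants in the choices of $\lambda$ and $n$ are understood to be large enough.
For $\ell\ge\log(\log p)/\log(1/\delta)$ we then have
$\delta^{\ell-1}s^{1/2}\lambda\lesssim\sqrt{s/n}$, so \eqref{eq:rate} gives
their $\ell_2$ and $\ell_1$ bounds with at least their probability
$1-p^{-1}-e^{-t}$. Their lower bound $h\gtrsim\sqrt{s\log(p)/n}$ is not needed.
\end{remark}

\subsection{Strong oracle property}\label{sec:strong}

The oracle estimator $\hb^{\ora}$ minimizes $\hQ$ over $\RR^{\cS}$. To recover
it exactly we strengthen the three conditions, as TWZ do.

\begin{enumerate}
\item[(B1$'$)] (B1) holds, and $\sup_uf_{\varepsilon|x}(u)\le f_u$ almost surely.
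\item[(B2$'$)] (B2) holds, $\sup_uK(u)\le\kappa_u$, and
$\kappa_l=\inf_{|u|\le1}K(u)>0$.
\item[(B3$'$)] (Sub-Gaussian design)
$\EE|x^\T v|^{2k}\le k!\,\upsilon^{2k}\nS{v}^{2k}$ for all $v\in\RR^p$ and all
integers $k\ge1$.
\end{enumerate}
The tail bound $\PP(|x^\T v|\ge\upsilon_1\nS{v}t)\le2e^{-t^2/2}$ of TWZ gives
(B3$'$) with $\upsilon=2\upsilon_1$. Condition (B3$'$) implies (B3).

\begin{theorem}[Strong oracle property]\label{thm:strong}
Assume (A1), (A2) and (B1$'$)--(B3$'$). Let $\delta\in(0,1)$ satisfy
$\delta\alpha_0\kappa_lf_l\gamma_p>2$. There is a constant $C_3\ge1$ with the
following property. If $h>0$ and
\begin{equation}\label{eq:tuning}
C_3\,\zeta\le\lambda\le\frac{h}{C_3\,s^{1/2}},\qquad\text{where}\quad
\zeta=\sqrt{\frac{\log p}{n}}+h^2+\frac{s}{nh^{1/2}},
\end{equation}
then with probability at least $1-p^{-1}$ the oracle estimator is unique, and
\[
\hb^{(\ell)}=\hb^{\ora}\quad\text{for all }
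\ell\ge\max\bigl\{2,\lceil\log(s^{1/2}/\delta)/\log(1/\delta)\rceil\bigr\}.
\]
\end{theorem}

\begin{remark}[Comparison with Theorem~4.5 of TWZ]
TWZ assume $\delta\alpha_0\kappa_lf_l\gamma_p>\sqrt{4+a^2}$, take
$h\asymp\{\log(p)/n\}^{1/4}$ and $\lambda\asymp\sqrt{\log(p)/n}$, and require
$n\gtrsim\max\{s^2\log p,\,s^{8/3}/\log p\}$. With these choices,
\[
\frac{s}{nh^{1/2}}\asymp
\Bigl\{\frac{s^{8/3}}{n(\log p)^{5/3}}\Bigr\}^{3/8}\sqrt{\frac{\log p}{n}},
\qquad
\frac{s^{1/2}\lambda}{h}\asymp\Bigl(\frac{s^2\log p}{n}\Bigr)^{1/4}.
\]
Hence $\zeta\asymp\sqrt{\log(p)/n}$ and \eqref{eq:tuning} holds, which gives
their theorem. Their probability is $1-2p^{-1}-5n^{-1}$. They also assume that
$\max_{j\notin\cS}\|J_{j\cS}J_{\cS\cS}^{-1}\|_1$ is bounded, where
$J=\EE\{f_{\varepsilon|x}(0)xx^\T\}$, and this assumption is not needed.

The number of steps is the same as theirs for $s\ge2$. For $s=1$ their formula
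allows $\ell=1$, which has to be excluded: the first step penalizes every
coordinate, so it cannot return a nonzero oracle estimator.
\end{remark}

\section{Discussions}\label{sec:disc}

The proofs show where smoothing is used. In Theorem~\ref{thm:rate} it only adds
the bias $h^2$. Taking $h=0$ gives the rate $\sqrt{s/n}$ for reweighted ordinary
quantile regression, under a beta-min condition of order $\sqrt{\log(p)/n}$.
\citet[Section~4]{PSZ21} asked whether oracle rates or selection consistency
survive for losses without local curvature. For the check loss, the answer
concerning rates is therefore yes. Our proof of Theorem~\ref{thm:strong} does
use smoothing, both to linearize the gradient and to obtain growth with $r=0$,
and we claim nothing about exact recovery at $h=0$. We also do not track how the
smallest admissible $\lambda$ behaves as $\tau$ tends to $0$ or $1$.

\appendix

\section{Proofs of Results in Section~\ref{sec:theory}}\label{app:main}

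We use two lemmas, proved in Appendix~\ref{app:aux}. The second is needed only
for Theorem~\ref{thm:strong}.

\begin{lemma}\label{lem:lip}
Assume (B3) and $n\ge2s+4\log(4p)$. Let $\phi(z,\varepsilon)$ be measurable and
$1$-Lipschitz in $z$, with $\phi(0,\varepsilon)=0$. Let $\eta>0$ and
$0\le t\le\log(4p)$. With probability at least $1-e^{-t}$,
\[
(\EE-\EE_n)\phi(x^\T\Delta,\varepsilon)\le
\eta\nS{\Delta}^2+C\sqrt{\frac{\log p}{n}}\,\|\Delta_{\Sc}\|_1
+C\,\frac{s+t}{\eta n}\quad\text{for all }\Delta\in\RR^p,
\]
where $C$ depends only on $(\upsilon,\sigma_x,\gamma_p)$.
\end{lemma}

\begin{lemma}\label{lem:grad}
Assume (B1$'$)--(B3$'$), $h\le1$ and $nh\ge2s+\log(8p^2)$, and let
$J=\EE\{f_{\varepsilon|x}(0)xx^\T\}$. Fix $r>0$ and $v\in\RR^p$ with
$\nS{v}=1$. With probability at least $1-(2p)^{-2}$,
\[
\sup_{\Delta\in\RR^{\cS},\,\nS{\Delta}\le r}
\bigl|v^\T\{\nabla\hQ(\beta^*+\Delta)-J\Delta\}\bigr|
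\lesssim\sqrt{\frac{\log p}{n}}+r\sqrt{\frac{s+\log p}{nh}}+r^2+h^2 .
\]
\end{lemma}

We also need one fact about the population loss. The conditional mean of
$\psi_h(u-\varepsilon)$ given $x$ is the average over $V$ of
$\int_0^{u-hV}f_{\varepsilon|x}(z)\,{\rm d}z$. Since $\EE V=0$, (B1) and (B2)
give
\begin{equation}\label{eq:pop}
\bigl|\EE\{\psi_h(u-\varepsilon)\mid x\}-f_{\varepsilon|x}(0)\,u\bigr|
\le\frac{l_0}{2}\EE(u-hV)^2=\frac{l_0}{2}(u^2+\kappa_2h^2).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:det}}

Define
\[
\cB_\ell=\{j:|\hb_j^{(\ell)}-\beta_j^*|>\alpha_0\lambda\},\qquad
b_\ell=\kappa^{-1}(|\cB_\ell|/\gamma_p)^{1/2}\lambda .
\]
We prove by induction that $b_{\ell-1}+r\le r_\ell$, obtaining \eqref{eq:det}
along the way. The case $\ell=1$ holds because $\cB_0\subseteq\cS$.

Let $w_j\in[0,\lambda]$ be the weights at step $\ell$ of \eqref{eq:alg}. For
$j\notin\cB_{\ell-1}$, (A1) and (A2) give $w_j=0$ if $j\in\cS$, and
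$w_j\ge a\lambda$ if $j\notin\cS$. Let $\mathcal D$ be the set of $\Delta$ for
which the objective of step $\ell$ is no larger at $\theta+\Delta$ than at
$\theta$. For $\Delta\in\mathcal D$,
\[
\hQ(\theta+\Delta)-\hQ(\theta)
\le\sum_{j\in\cS}w_j|\Delta_j|-\sum_{j\notin\cS}w_j|\Delta_j|
\le\lambda\|\Delta_{\cB_{\ell-1}}\|_1-a\lambda\|\Delta_{\Sc}\|_1 ,
\]
and $\lambda\|\Delta_{\cB_{\ell-1}}\|_1\le\kappa b_{\ell-1}\nS{\Delta}$ by the
Cauchy--Schwarz inequality. If also $\nS{\Delta}\le R$, then \eqref{eq:growth}
yields
\begin{equation}\label{eq:step}
\nS{\Delta}^2+\frac{a\lambda}{2\kappa}\|\Delta_{\Sc}\|_1
\le b_{\ell-1}\nS{\Delta}+r^2,
\end{equation}
so that $\nS{\Delta}\le b_{\ell-1}+r\le r_\ell<R$. The closed convex set
$\mathcal D$ thus contains $0$ and misses the sphere of radius $R$, so it lies
inside that sphere. Hence $\hb^{(\ell)}$ exists, and
$\Delta=\hb^{(\ell)}-\theta$ satisfies \eqref{eq:step}. The right-hand side of
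\eqref{eq:step} is at most $(b_{\ell-1}+r)^2$, which proves \eqref{eq:det}.

By \eqref{eq:center}, each $j\in\cB_\ell$ has
$|\hb_j^{(\ell)}-\theta_j|>\lambda/(\delta\kappa\gamma_p)$. Since
$\|\hb^{(\ell)}-\theta\|_2\le\gamma_p^{-1/2}r_\ell$, it follows that
$b_\ell<\delta r_\ell$. As $\delta r_\ell+r=r_{\ell+1}$, the induction is
complete.

If $r=0$ and $\ell\ge2$, the inequality $b_{\ell-1}<\delta r_{\ell-1}$ reads
$|\cB_{\ell-1}|^{1/2}<\delta^{\ell-1}s^{1/2}$. When the right-hand side is at
most one, $\cB_{\ell-1}$ is empty and \eqref{eq:step} forces
$\hb^{(\ell)}=\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:growth}}

Take $\phi(z,\varepsilon)=L_h(\varepsilon-z)-L_h(\varepsilon)$, so that
$\EE_n\phi(x^\T\Delta,\varepsilon)=\hQ(\beta^*+\Delta)-\hQ(\beta^*)$. By
\eqref{eq:int}, \eqref{eq:pop} and (B3), for $\nS{\Delta}\le R$,
\[
\EE\phi(x^\T\Delta,\varepsilon)
\ge\frac{f_l}{2}\nS{\Delta}^2-l_0\upsilon^3\nS{\Delta}^3
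-\frac{l_0\kappa_2h^2}{2}\nS{\Delta}
\ge\frac{f_l}{3}\nS{\Delta}^2-\frac{3(l_0\kappa_2h^2)^2}{4f_l}.
\]
Subtract the bound of Lemma~\ref{lem:lip} with $\eta=f_l/12$, and take
$C_1\ge2C/a$, where $C$ is the constant of that lemma. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Replacing $t$ by $\min(t,\log p)$, we may assume $t\le\log p$. For small $c_1$
the sample size condition of Proposition~\ref{prop:growth} holds. With
$(\kappa,r,R)$ as given there, $\kappa r_\ell\le\kappa r_1\le Cs^{1/2}\lambda$,
where $C$ does not depend on $f_l$. So \eqref{eq:center} holds at
$\theta=\beta^*$ if $c_1$ is small. For $\Delta=\hb^{(\ell)}-\beta^*$,
Proposition~\ref{prop:det} now gives
\[
\|\Delta\|_2\le\gamma_p^{-1/2}r_\ell,\qquad
\|\Delta\|_1\le s^{1/2}\|\Delta\|_2+\frac{2\kappa r_\ell^2}{a\lambda}
\le\bigl(\gamma_p^{-1/2}+2C/a\bigr)s^{1/2}r_\ell .
\]
This proves \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

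Put $\omega=s^{1/2}\lambda$. Implied constants below do not depend on $C_3$,
which we take as large as needed. By \eqref{eq:tuning},
\[
\sqrt{(s+\log p)/n}+h^2\lesssim\omega\le h/C_3,\qquad h\le C_3^{-2}.
\]
In particular, the conditions on $n$ and $h$ in both lemmas hold. We use four
events, each failing with probability at most $(4p)^{-1}$.

\medskip\noindent
{\sc Step 1: The oracle estimator.}
Apply Proposition~\ref{prop:growth} with $t=\log(4p)$, and restrict
\eqref{eq:growth} to $\Delta\in\RR^{\cS}$. By convexity, $\hQ$ has a minimizer
$\theta=\beta^*+\widehat\Delta$ over $\RR^{\cS}$, and
\[
\nS{\widehat\Delta}\le r\asymp\sqrt{(s+\log p)/n}+h^2\lesssim\omega .
\]
Its gradient $g=\nabla\hQ(\theta)$ satisfies $g_{\cS}=0$.

For $j\in\cS$, let $v_j\in\RR^{\cS}$ be column $j$ of $J_{\cS\cS}^{-1}$, padded
with zeros. For $j\notin\cS$, let $v_j$ be $e_j$ minus its $J$-orthogonal
projection onto $\RR^{\cS}$. Then
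\[
v_j^\T(g-J\widehat\Delta)=
\begin{cases}-\widehat\Delta_j,&j\in\cS,\\ g_j,&j\notin\cS.\end{cases}
\]
Since $f_l\Sigma\preceq J\preceq f_u\Sigma$, the quantity $v_j^\T Jv_j$ is at
most $(f_l\gamma_p)^{-1}$ in the first case and $f_u\sigma_x^2$ in the second.
Thus $\nS{v_j}\lesssim1$. Lemma~\ref{lem:grad} and a union bound over these $p$
deterministic vectors give
\[
\|\widehat\Delta\|_\infty+\|g\|_\infty
\lesssim\sqrt{\log(p)/n}+h^{-1/2}r^2+h^2\lesssim\zeta\le\lambda/C_3,
\]
where we used $\sqrt{\log(p)/n}\le h\le1$. From now on let
$\kappa=\kappa_lf_l/2$ and $R=2\kappa^{-1}\gamma_p^{-1/2}\omega$. Because
$\alpha_0>(\delta\kappa\gamma_p)^{-1}$, for large $C_3$ we have
\begin{equation}\label{eq:oracle}
\|\theta-\beta^*\|_\infty\le\{\alpha_0-(\delta\kappa\gamma_p)^{-1}\}\lambda,
\qquad \|g\|_\infty\le a\lambda/4 .
\end{equation}

\medskip\noindent
{\sc Step 2: Curvature.}
Let $\chi=\mathbf 1(|\varepsilon|\le3h/4)$, $M=8\upsilon^2$, and
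\[
\mathcal U=\{u:\nS{u}=1,\ \|u_{\Sc}\|_1\le8a^{-1}(s/\gamma_p)^{1/2}\}.
\]
As $l_0h\le f_l/9$, we have $4f_lh/3\le\EE(\chi\mid x)\le3f_uh/2$. For
$u\in\mathcal U$, (B3) gives
$\EE\min\{(x^\T u)^2,M^2\}\ge1-\EE(x^\T u)^4/(4M^2)\ge0.9$. Apply
Lemma~\ref{lem:lip}, with $\eta=\omega$ and $t=\log(4p)$, to the two functions
$\chi\min(z^2,M^2)/(2M)$ and $-\chi|z|$. Its bound is $\lesssim\omega$ on
$\mathcal U$, so for all $u\in\mathcal U$,
\begin{equation}\label{eq:two}
\EE_n\bigl[\chi\min\{(x^\T u)^2,M^2\}\bigr]\ge1.2f_lh-C\omega,\qquad
\EE_n\bigl(\chi|x^\T u|\bigr)\lesssim h .
\end{equation}
Let $w=\widehat\Delta+zu$ with $u\in\mathcal U$ and $0\le z\le R$. The vector
$\widehat\Delta\in\RR^{\cS}$ is a multiple of an element of $\mathcal U$, so
$\EE_n(\chi|x^\T w|)\lesssim(r+R)h\lesssim\omega h$. Moreover,
\[
K_h(x^\T w-\varepsilon)(x^\T u)^2\ge
\frac{\kappa_l\chi}{h}\Bigl[\min\{(x^\T u)^2,M^2\}-\frac{4M^2}{h}|x^\T w|\Bigr].
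\]
Indeed, the right-hand side is positive only if $\chi=1$ and $|x^\T w|<h/4$, and
then $K_h(x^\T w-\varepsilon)\ge\kappa_l/h$. Averaging and using \eqref{eq:two},
we obtain
\begin{equation}\label{eq:hess}
\EE_n\{K_h(x^\T w-\varepsilon)(x^\T u)^2\}
\ge\kappa_l(1.2f_l-C\omega/h)\ge2\kappa .
\end{equation}

\medskip\noindent
{\sc Step 3: Growth at the oracle.}
We claim that for $\nS{\Delta}\le R$,
\[
\hQ(\theta+\Delta)-\hQ(\theta)-g^\T\Delta
\ge\kappa\nS{\Delta}^2-\frac{a\lambda}{4}\|\Delta_{\Sc}\|_1 .
\]
The left-hand side is nonnegative by convexity, so we may assume that the
right-hand side is positive. Then $u=\Delta/\nS{\Delta}$ has
$\|u_{\Sc}\|_1\le4\kappa R/(a\lambda)$, that is, $u\in\mathcal U$. The
derivative of $z\mapsto\hQ(\theta+zu)$ is a primitive of the left-hand side of
\eqref{eq:hess}. Integrating twice proves the claim.

By \eqref{eq:oracle} and $g_{\cS}=0$, we have
$|g^\T\Delta|\le(a\lambda/4)\|\Delta_{\Sc}\|_1$. Hence $\hQ$ has
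$(\kappa,0,R)$-growth at $\theta$, and in particular $\theta$ is its only
minimizer over $\RR^{\cS}$. For these parameters $r_1=R/2$, so
\eqref{eq:center} holds by \eqref{eq:oracle}. The last assertion of
Proposition~\ref{prop:det} completes the proof. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

We use two textbook facts. The first is Bernstein's inequality in moment form
\citep[Theorems~2.10 and~2.3]{BLM13}. If $\pi_0,B>0$ and
$\EE|Y|^k\le k!\,\pi_0B^k$ for all integers $k\ge2$, then
\begin{equation}\label{eq:bern}
\|(\EE_n-\EE)Y\|_{L^m}\le C_0B\sqrt{\pi_0m/n}\qquad\text{for }2\le m\le\pi_0n,
\end{equation}
where $C_0$ is an absolute constant. The second is that the unit ball and the
unit sphere of an $s$-dimensional Euclidean space have $\epsilon$-nets with at
most $(1+2/\epsilon)^s$ points \citep[Corollary~4.2.13]{V18}.

\subsection{Proof of Lemma~\ref{lem:lip}}

Set $m=2s+t$, $m'=4\log(4p)$, $\nu=eC_0\upsilon\sqrt{m/n}$ and
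$\mu=eC_0\upsilon\sigma_x\sqrt{m'/n}$. Define
\[
\Omega(\Delta)=\frac{\eta}{2}\nS{\Delta}^2+\mu\|\Delta_{\Sc}\|_1
+\frac{4\nu^2}{\eta},\qquad
Z=\sup_{\Delta\in\RR^p}
\bigl\{(\EE-\EE_n)\phi(x^\T\Delta,\varepsilon)-2\Omega(\Delta)\bigr\}.
\]
By Markov's inequality, it suffices to show that
$\EE Z_+\lesssim e^{-t}(s+t)/(\eta n)$.

Let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs, independent of
the data, and put $\xi=n^{-1}\sum_i\varsigma_ix_i$. Then
\begin{equation}\label{eq:contr}
\EE Z_+\le2\,\EE\sup_\Delta\Bigl\{\frac1n\sum_{i=1}^n
\varsigma_i\phi(x_i^\T\Delta,\varepsilon_i)-\Omega(\Delta)\Bigr\}_+
\le2\,\EE\sup_\Delta\{\xi^\T\Delta-\Omega(\Delta)\}_+ .
\end{equation}
The first inequality is symmetrization: introduce an independent sample by
Jensen's inequality, insert the signs, and give one copy of $\Omega$ to each
sample. For the second, we remove $\phi$ from one summand at a time. Condition
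on everything except $\varsigma_i$, collect all the other terms in $H(\Delta)$,
and let
\[
M^\pm=\sup_\Delta\{H(\Delta)\pm n^{-1}\phi(x_i^\T\Delta,\varepsilon_i)\},\qquad
N^\pm=\sup_\Delta\{H(\Delta)\pm n^{-1}x_i^\T\Delta\}.
\]
These are finite because of the quadratic term in $\Omega$. From
$|\phi(z,\varepsilon_i)|\le|z|$ we get $\max(M^+,M^-)\le\max(N^+,N^-)$. From
$\phi(z,\varepsilon_i)-\phi(z',\varepsilon_i)\le|z-z'|$ we get
$M^++M^-\le N^++N^-$. The identity $b_++c_+=\max(0,b,c,b+c)$ now shows that
$(M^+)_++(M^-)_+\le(N^+)_++(N^-)_+$, as required.

It remains to bound a linear process. Let $\Pi$ be the $\Sigma$-orthogonal
projection onto $\RR^{\cS}$, and let $u_j=e_j-\Pi e_j$. Then
$\Delta=\Pi\Delta+\sum_{j\notin\cS}\Delta_ju_j$ and $\nS{u_j}\le\sigma_x$. Let
$\cN$ be a $1/2$-net of the $\Sigma$-unit sphere of $\RR^{\cS}$ with
$|\cN|\le5^s$, so that
$\xi^\T\Pi\Delta\le2\nS{\Delta}\max_{u\in\cN}|\xi^\T u|$. By the Cauchy--Schwarz
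inequality,
\[
\xi^\T\Delta-\mu\|\Delta_{\Sc}\|_1\le(2\nu+W)\nS{\Delta}
\le\frac{\eta}{2}\nS{\Delta}^2+\frac{4\nu^2+W^2}{\eta},
\]
where
\[
W=2\max_{u\in\cN}(|\xi^\T u|-\nu)_+
+\Bigl\{\gamma_p^{-1}\sum_{j\notin\cS}(|\xi^\T u_j|-\mu)_+^2\Bigr\}^{1/2}.
\]
Hence $\EE Z_+\le2\EE W^2/\eta$ by \eqref{eq:contr}. For $u\in\cN$, (B3) and
\eqref{eq:bern} with $\pi_0=1$ give
\[
\EE(|\xi^\T u|-\nu)_+^2\le\nu^2\,\EE|\xi^\T u/\nu|^m\le\nu^2e^{-m}.
\]
In the same way, $\EE(|\xi^\T u_j|-\mu)_+^2\le\mu^2e^{-m'}$. Therefore
\[
\EE W^2\le8\cdot5^s\nu^2e^{-m}+2\gamma_p^{-1}p\mu^2e^{-m'}
\lesssim e^{-t}\,\frac{s+t}{n},
\]
because $5<e^2$ and $pm'e^{-m'}\le pe^{-m'/2}\le e^{-t}$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

By \eqref{eq:pop} and the Cauchy--Schwarz inequality,
\[
\bigl|v^\T\{\EE\nabla\hQ(\beta^*+\Delta)-J\Delta\}\bigr|
\le\frac{l_0}{2}\EE\bigl[|x^\T v|\{(x^\T\Delta)^2+\kappa_2h^2\}\bigr]
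\lesssim r^2+h^2 .
\]
It remains to bound the continuous process
$X(\Delta)=(\EE_n-\EE)\{\psi_h(x^\T\Delta-\varepsilon)x^\T v\}$. Since
$|\psi_h|\le1$, \eqref{eq:bern} and Markov's inequality for the moment of order
$\log(8p^2)$ give $|X(0)|\lesssim\sqrt{\log(p)/n}$, except with probability
$(8p^2)^{-1}$.

For the increments, put $d=|x^\T(\Delta-\Delta')|$ and
$D=|\psi_h(x^\T\Delta-\varepsilon)-\psi_h(x^\T\Delta'-\varepsilon)|$. Then
$D\le\kappa_ud/h$ and $\EE(D\mid x)\le f_ud$. By (B3$'$) and the
Cauchy--Schwarz inequality, for $k\ge2$,
\[
\EE(D|x^\T v|)^k\le f_u(\kappa_u/h)^{k-1}\EE(d\,|x^\T v|)^k
\le k!\,h\,\bigl(C\nS{\Delta-\Delta'}/h\bigr)^k .
\]
So \eqref{eq:bern}, with $\pi_0=h$ and $m=2s+\log(8p^2)$, yields
\[
\|X(\Delta)-X(\Delta')\|_{L^m}\lesssim\nS{\Delta-\Delta'}\sqrt{m/(nh)} .
\]

We finish by Kolmogorov's chaining argument. Let $\cN_0=\{0\}$. For $k\ge1$, let
$\cN_k$ be a $2^{-k}r$-net of $\{\Delta\in\RR^{\cS}:\nS{\Delta}\le r\}$ with at
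most $(3\cdot2^k)^s$ points, and link each of its points to a nearest point of
$\cN_{k-1}$. The supremum of $|X(\Delta)-X(0)|$ over this ball is at most the
sum over $k$ of the largest increment along a link from $\cN_k$. As $m\ge2s$,
\[
\Bigl\|\sup_\Delta|X(\Delta)-X(0)|\Bigr\|_{L^m}
\lesssim\sum_{k\ge1}(3\cdot2^k)^{s/m}\,2^{-k}r\sqrt{\frac{m}{nh}}
\lesssim r\sqrt{\frac{s+\log p}{nh}} .
\]
The supremum exceeds $e$ times its $L^m$ norm with probability at most
$e^{-m}\le(8p^2)^{-1}$. \qed

\end{document}
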